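# The Limit of Convexity in Anomaly Detection: Which Radius–Margin Criteria for SSLM Are Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang, Chu and Wu showed that the small sphere and large margin (SSLM) model reduces to convex quadratic programming. Their criterion is linear in the squared radius and in a margin defined as a difference of squared radii. We determine how far this tractability extends. For smooth monotone semialgebraic criteria, one differential inequality settles the question. If it holds, a global solution can be computed exactly in polynomial time, even when the criterion is not quasiconvex. If it fails at a single point, the problem is NP-complete, already for separable data with four positive examples. In particular, minimizing $R^2-\bar\nu\rho^2$, where $R$ is the radius and $\rho$ the geometric margin, is polynomial for $\bar\nu\le1$ and NP-complete for $\bar\nu>1$. We also find the exact threshold when size is measured by any rational power $R^p$.

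**Keywords:** small sphere and large margin, anomaly detection, hidden convexity, geometric margin, complexity dichotomy

## 1 Introduction and Background

Sphere-based anomaly detectors enclose the normal (positive) examples in a ball and keep the abnormal (negative) examples outside it. The ball should be small, and the empty shell around it should be large. A training criterion must say how these two quantities are measured and traded against each other.

The customary criterion uses squared radii for both, and it leads to a convex program after a change of variables. We ask which other criteria can be optimized globally.

### 1.1 Related work

Let $x_1,\dots,x_\ell$ be feature vectors in a Hilbert space $H$. The first $m$ are positive and the other $n=\ell-m$ are negative. Extending the data description of Tax and Duin (2004), Wu and Ye (2009) proposed SSLM, which can be written as

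$$\inf_{a\in H,\ r,t\ge0}\ \nu r-\mu t+\frac1\ell\sum_{i\le m}(\|x_i-a\|^2-r)_++\frac b\ell\sum_{i>m}(r+t-\|x_i-a\|^2)_+ .\tag{1.1}$$

Astorino et al. (2012) treated a related margin problem by difference-of-convex programming. Plain separability by a sphere is a linear program (O'Rourke et al., 1986; Eiben et al., 2023).

The closest work is Liu et al. (2024). They showed that the substitution $s=\|a\|^2-r$ turns (1.1) into a convex quadratic program (QP) with a unique optimal center, provided that $\nu+\mu<m/\ell$ and $\mu\le bn/\ell$.

Outside this setting, very little nonconvexity suffices for NP-hardness. Examples are one negative eigenvalue (Pardalos and Vavasis, 1991), a product of two variables (Matsui, 1996), one upper-level variable in a bilevel program (Sugishita and Carvalho, 2025), and one Lasso penalty to tune (Sharma, 2026). Each of these results concerns a particular objective. None shows where hardness begins for separating spheres.

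Our reduction borrows the positional encoding of Boolean choices in one scalar from Matsui and from Sugishita and Carvalho. It linearizes products in the manner of Sherali and Adams (1990).

### 1.2 Motivation

Write $R=\sqrt r$ and $Q=\sqrt{r+t}$ for the radii of the two spheres.

*Geometric Margin.* The distance between the spheres is $\rho=Q-R$, whereas (1.1) rewards $t=\rho(2R+\rho)$. A thin shell around a large ball can have large $t$. It is $\rho$ that measures robustness to perturbations of the feature vectors.

*Volume.* In dimension $p$, the volumes of the ball and the shell are proportional to $R^p$ and $Q^p-R^p$. Problem (1.1) always uses $p=2$.

*Reach of the Reformulation.* With these measures, the substitution $s=\|a\|^2-r$ need not give a convex program. This alone does not tell us whether the problem has become hard.

### 1.3 Contribution

- *A Larger Tractable Class*: The optimal radius–margin curve of every data set has a guaranteed amount of curvature. This yields exact polynomial algorithms, and unique solutions, for nonconvex criteria.
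- *A Matching Lower Bound*: Every criterion whose level curves exceed that curvature somewhere gives an NP-complete problem.
- *Explicit Thresholds*: We locate the transition for the geometric margin and for every power $R^p$.
- *Accuracy*: In the hard case, error $\varepsilon$ is achievable in time about $\varepsilon^{-1/2}$. This exponent is optimal under the Strong Exponential Time Hypothesis (SETH).

### 1.4 Outline

Section 2 gives the model and the main theorem, and Section 3 applies it. Section 4 proves tractability and uniqueness. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 SSLM with a General Criterion

For rationals $0<m_0\le m$ and $0<n_0\le n$, define

$$r(a)=\min_{u\in\mathbb R}\Big\{u+\frac1{m_0}\sum_{i\le m}(\|x_i-a\|^2-u)_+\Big\},\qquad q(a)=\max_{u\in\mathbb R}\Big\{u-\frac1{n_0}\sum_{i>m}(u-\|x_i-a\|^2)_+\Big\},$$

and $t(a)=q(a)-r(a)$. By linear programming duality, $r(a)$ is the largest weighted average of the squared distances to the positive examples, with weights at most $1/m_0$. Likewise, $q(a)$ is the smallest such average for the negative examples, with weights at most $1/n_0$. Hence $r(a)-\|a\|^2$ is convex, while $q(a)-\|a\|^2$ and $t(a)$ are concave.

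The choice $m_0=n_0=1$ is the *hard margin* case. There $r(a)$ is the squared distance to the farthest positive example, and $q(a)$ is the squared distance to the nearest negative one.

For a criterion $G$, we study

$$\underset{a\in H}{\text{minimize}}\quad G(r(a),t(a))\qquad\text{subject to}\quad t(a)\ge0.\tag{$\mathcal P_G$}$$

With $m_0=\ell(\nu+\mu)$ and $n_0=\ell\mu/b$, minimizing the objective of (1.1) over real $r,t$ gives $\nu r(a)-\mu t(a)$. Thus SSLM is the case of linear $G$, except that we place the sign constraint on $t(a)$.

We call $G:[0,\infty)^2\to\mathbb R$ *admissible* if:

- it is continuous and semialgebraic over $\mathbb Q$;
- it is nondecreasing in $r$ and strictly decreasing in $t$;
- it is $C^1$ on $(0,\infty)^2$, with $G_t<0$ there;
- it is $C^\infty$ on $\Gamma=\{(r,t)\in(0,\infty)^2:G_r>0\}$.

The criterion is fixed. The input consists of a rational Gram matrix, the labels, $m_0$ and $n_0$. The decision version asks whether some feasible center has value at most a given rational $c$.

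On $\Gamma$, let $\Lambda=-G_t/G_r>0$ be the local exchange rate between size and margin, and put

$$K(r,t,\lambda)=\frac12\max\Big\{\frac{\lambda^2}{r},\ \frac{(1+\lambda)^2}{r+t}\Big\}.$$

The deciding condition is

$$\boxed{\ \Lambda_t+\Lambda\Lambda_r\le K(r,t,\Lambda)\quad\text{on }\Gamma.\ }\tag{2.1}$$

**Theorem 1.** *Let $G$ be admissible.*

*(i) If (2.1) holds, the decision version of $(\mathcal P_G)$ is in P. An optimal center, when one exists, can be computed exactly in polynomial time. Every sublevel set is connected. If also (2.1) is strict and $G$ is strictly increasing in $r$, there is at most one optimal center.*

*(ii) If (2.1) fails at some point, the decision version is NP-complete. This holds already for the hard margin and strictly separable rational data with four positive examples. A sublevel set can have $2^{\ell^{\Omega(1)}}$ connected components.*

For (1.1), $\Lambda=\mu/\nu$ is constant, so the left side of (2.1) vanishes. For quasiconvex $G$ it is at most zero. The theorem says that the bound zero can be raised to $K$, and no further unless P = NP.

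The proofs use four standard facts.

- **(F1)** Rational convex QPs can be solved exactly in polynomial time (Kozlov et al., 1980).
- **(F2)** A fixed first-order formula over the ordered field of reals is equivalent to a fixed Boolean combination of integer polynomial inequalities (Basu et al., 2006). It can therefore be evaluated at rational parameters in polynomial time.
- **(F3)** Finite optimal values of rational linear programs have polynomial size. An interval of length below $2^{-2L}$ contains at most one rational with denominator at most $2^L$, which can be found in polynomial time (Schrijver, 1986).
- **(F4)** The distance to the solution set of a feasible linear system is at most the largest constraint violation times a constant depending only on the matrix (Hoffman, 1952).

## 3 Connection to the Geometric Margin and to Volume

A level curve $r=\chi(t)$ in $\Gamma$ has $\chi'=\Lambda$ and $\chi''=\Lambda_t+\Lambda\Lambda_r$. Along it, $R$ and $Q$ increase with $t$, and

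$$\chi''=2R'^2+2RR''=2Q'^2+2QQ'',\qquad K=2\max\{R'^2,Q'^2\}.$$

Passing to inverse functions, (2.1) is equivalent to the following condition on level curves:

$$\frac{d^2t}{dR^2}\ge0\ \text{ where }\frac{dQ}{dR}\le1,\qquad \frac{d^2t}{dQ^2}\ge0\ \text{ where }\frac{dQ}{dR}\ge1.\tag{3.1}$$

**Theorem 2.** *Let $G=R^2-\bar\nu\rho^2$, with $\rho=Q-R$ and rational $\bar\nu>0$. If $\bar\nu\le1$, every feasible instance has a unique optimal center, computable in polynomial time. If $\bar\nu>1$, the problem is NP-complete.*

*Proof.* The criterion is admissible and strictly increasing in $r$. Along a level curve put $z=dR/d\rho=\bar\nu\rho/R$. Then $R\,dz/d\rho=\bar\nu-z^2$ and $dQ/dR=(1+z)/z>1$. Moreover,

$$\frac12\frac{dt}{dQ}=\rho+\frac R{1+z},\qquad \frac12\frac{d^2t}{dQ^2}=\frac{1-\bar\nu+3z+3z^2}{(1+z)^3}.$$

If $\bar\nu\le1$, the last expression is positive for all $z>0$. If $\bar\nu>1$, it is negative for small $z$. Theorem 1 now applies. An optimum exists because $\rho$ is bounded by the diameter of the data, so the objective is coercive, and we may restrict $a$ to the span of the examples. ∎

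The volume criterion $\nu R^p-\mu(Q^p-R^p)$ is proportional to $\kappa R^p-Q^p$, where $\kappa=1+\nu/\mu$. For $p>2$ we assume that $H$ contains a nonzero vector orthogonal to all examples, as every infinite-dimensional feature space does. The next theorem is proved in Appendix A.

**Theorem 3.** *Fix rationals $p>0$ and $\kappa>1$. Problem $(\mathcal P_G)$ with $G=\kappa R^p-Q^p$ is polynomial if $\kappa\ge\kappa_*(p)$ and NP-complete otherwise, where*

| $p$ | $(0,1]$ | $(1,2)$ | $[2,3]$ | $(3,4]$ | $(4,\infty)$ |
|---|---|---|---|---|---|
| $\kappa_*(p)$ | $1$ | $\frac12(4/p)^{p/2}$ | $1$ | $p-2$ | $2(p/4)^{p/2}$ |

Thus, unless P = NP, all hyperparameter values are tractable exactly when $p\in(0,1]\cup[2,3]$. Liu et al. (2024) treat $p=2$.

## 4 Tractability and Uniqueness of Optimal Solutions

### 4.1 Curvature of the radius–margin curve

Let $T$ be the set of $\tau\ge0$ for which some center has $t(a)\ge\tau$. It is computable by linear programming, and we assume it is nonempty. For $\tau\in T$ put

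$$\varphi(\tau)=\min\{r(a):t(a)\ge\tau\},\qquad f(\tau)=G(\varphi(\tau),\tau).\tag{4.1}$$

By monotonicity, $(\mathcal P_G)$ amounts to minimizing $f$ on $T$.

**Lemma 4.** *The minimizer $a(\tau)$ in (4.1) is unique and continuous, and $\varphi$ is convex and nondecreasing. The set $T$ is a finite union of closed intervals, called pieces, on which $a(\tau)$ is affine and $\varphi$ is quadratic. Their finite endpoints are rationals with numerator and denominator at most $2^L$, where $L$ is polynomial in the input size. Inside a piece, wherever $\varphi'>0$,*

$$\varphi''\ge K(\varphi,\tau,\varphi').\tag{4.2}$$

*Proof.* Following Liu et al. (2024), write (4.1) as

$$\min_{a,s}\ \|a\|^2-s\quad\text{subject to}\quad r(a)-\|a\|^2\le-s,\qquad \tau-s\le q(a)-\|a\|^2 .$$

With slack variables, this is a convex QP of polynomial size in which $\tau$ appears only on the right-hand side. The optimal $a$ lies in the span of the examples, so the QP can be written using the Gram matrix. The optimal pair $(a,s)$ is unique because $r$ is strongly convex. Convexity and monotonicity of $\varphi$ follow at once.

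Fixing a complementarity pattern turns the KKT conditions into a polyhedron in the variables, the multipliers and $\tau$. Its projection to the $\tau$-axis is a piece, and (F3) bounds the endpoints. Convex combinations of KKT points stay in the polyhedron. By uniqueness, $a$ and $s$ are affine on the piece. Hence $a(\tau)$ is continuous on $T$, and $\varphi''=2\|a'\|^2$ on each piece.

For fixed averaging weights $\alpha_i$, the function $(\sum_i\alpha_i\|x_i-a\|^2)^{1/2}$ is 1-Lipschitz in $a$. So $\sqrt{r(a)}$ and $\sqrt{q(a)}$ are 1-Lipschitz too. Where $\varphi'>0$ we have $t(a(\tau))=\tau$, since otherwise $\varphi$ would be constant just to the right of $\tau$. Consequently

$$\|a'\|\ge\max\Big\{\frac{\varphi'}{2\sqrt\varphi},\ \frac{1+\varphi'}{2\sqrt{\varphi+\tau}}\Big\},$$

which gives (4.2). ∎

**Proposition 5.** *If (2.1) holds, then $f$ is strictly decreasing, then constant, then strictly increasing. Any of the three parts may be absent. If (2.1) is strict, $f$ has at most one minimizer.*

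*Proof.* On the initial segment where $\varphi=0$, the function $f$ is strictly decreasing. Consider interior points of $T$ with $\varphi>0$, and let primes denote right derivatives. The derivative $f'=G_r\varphi'+G_t$ can jump only upward.

Suppose $f'(\tau_1)\ge0$. Then $G_r>0$ and $\varphi'>0$ at $\tau_1$, and $\varphi'$ stays positive to the right. As long as $G_r>0$, we have $f'=G_r\omega$ with $\omega=\varphi'-\Lambda(\varphi,\tau)$. Within a piece, (4.2) and (2.1) give

$$\omega'=\varphi''-\Lambda_t-\Lambda_r\varphi'\ \ge\ K(\varphi,\tau,\varphi')-K(\varphi,\tau,\Lambda)-\Lambda_r\omega\ \ge\ -C|\omega|,\tag{4.3}$$

with $C$ locally bounded. By Gronwall's inequality, each of the properties $\omega\ge0$ and $\omega>0$ persists to the right.

The function $G_r$ cannot reach zero at a later interior point. At the first such point, the left derivative of $f$ would be $G_t<0$, although $f'\ge0$ just before it. This proves the claimed shape.

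If $f$ is constant on an interval, then $\omega=\omega'=0$ there. This contradicts (4.3) when (2.1) is strict. ∎

### 4.2 Proof of Theorem 1(i)

*Algorithm.* By (F1) and (F2), values of $f$ at rational points can be compared exactly. Proposition 5 justifies ternary search on $T\cap[0,2^L]$. After $O(L)$ steps the remaining interval has length below $2^{-2L}$. By (F3) it contains at most one possible endpoint of a piece, and we split it there.

Including $T\cap[2^L,\infty)$, we now have at most three intervals on which $\varphi$ is quadratic. We find the coefficients by interpolation. On each interval, the statements "$f\le c$ somewhere" and "$\tau$ is the least minimizer of $f$" are fixed formulas in $c$, $\tau$, the endpoints and the coefficients. So (F2) decides the problem. It also gives an optimal $\tau$, if there is one, as an algebraic number of bounded degree. Affine interpolation then gives $a(\tau)$.

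*Connectedness.* Let $a$ be feasible with value at most $c$, and put $\tau=t(a)$. Along the segment from $a$ to $a(\tau)$, the squared radius is at most $r(a)$ and the margin is at least $\tau$. The segment therefore lies in the sublevel set. So does the curve $\{a(\tau):f(\tau)\le c\}$, which is connected by Proposition 5.

*Uniqueness.* We always have $G(r(a),t(a))\ge f(t(a))$. Under the extra hypotheses, an optimal $a$ must have $t(a)$ equal to the unique minimizer $\tau_*$ of $f$, and $r(a)=\varphi(\tau_*)$. Hence $a=a(\tau_*)$. ∎

## 5 Lower Bounds

We construct data whose radius–margin curve follows a level curve of $G$ closely, and passes to its better side once for each satisfying assignment of a formula.

### 5.1 Encoding a formula

Fix an integer $w\ge1$, put $M=2^w$, and fix an integer $D$ with $8^{D-1}>162M^2$. Implied constants may depend on $G$, $w$ and $D$.

Take a CNF formula in $wk$ variables, with $k$ large. View an assignment as a digit string $d\in\{0,\dots,M-1\}^k$, and put

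$$c_i=(9M)^{-i},\qquad U(d)=\sum_{i=1}^kc_id_i\in[0,\tfrac19],\qquad \delta=2^{-k},\qquad \eta=\delta c_k^2 .$$

Since $M\sum_{j>i}c_j\le c_i/8$, distinct assignments have values $U(d)$ at least $c_k$ apart. The next lemma is proved in Appendix B.

**Lemma 6.** *Let $h(u)=u^2+\sum_{j=3}^Dh_ju^j$, with rational $|h_j|\le\delta$. In polynomial time one can compute a rational $Y\in[0,k^D]$ and a function $\Psi=\max_jL_j\ge0$ on $\mathbb R\times\mathbb R^N$ with the following properties. The $L_j$ are rational affine functions whose coefficient vectors have norm at most $k^{O(1)}/\delta$, and:*

*(a) For each satisfying $d$, there is $y$ with $\|y\|^2=Y$ and $\Psi(U(d),y)=h(U(d))$.*

*(b) If $|u|\le1$ and $\Psi(u,y)<h(u)+\delta(Y-\|y\|^2)_++\eta$, then $|u-U(d)|\le c_k/4$ for some satisfying $d$.*

### 5.2 Construction of the data

The set where (2.1) fails is open, so we may fix a rational point $(r_0,t_0)$ in it. Put $q_0=r_0+t_0$, $G_0=G(r_0,t_0)$ and $\varepsilon_k=(128M)^{-2k}$.

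**Proposition 7.** *In polynomial time one can construct a hard margin instance with rational examples, four of them positive, and a linear function $u$ of the center, such that:*

*(a) For each satisfying $d$, some feasible center has $u=U(d)$ and value at most $G_0-5\varepsilon_k$.*

*(b) Each feasible center of value at most $G_0$ has $|u-U(d)|\le c_k/4$ for some satisfying $d$.*

*(c) Every center has $r\ge r_0-o(1)$ and $t\le t_0+o(1)$ as $k\to\infty$. An optimum exists, and its pair $(r,t)$ tends to $(r_0,t_0)$.*

*Proof. Step 1: the level curve.* Let $r=\chi(t)$ be the level curve through $(r_0,t_0)$. Let $\lambda=\chi'(t_0)$, and let $\theta$ be the local inverse of $\chi$. Since (2.1) fails, there is a rational $v>0$ with

$$K(r_0,t_0,\lambda)<2v^2\lambda^2<\chi''(t_0).$$

The first inequality says that

$$\frac1{4v^2}<r_0,\qquad \frac{(1+1/\lambda)^2}{4v^2}<q_0 .\tag{5.1}$$

The function $\Theta(x)=\theta(r_0+x+v^2x^2)$ has $\Theta'(0)=1/\lambda$. By the second inequality,

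$$\Theta''(0)=\frac{2v^2\lambda^2-\chi''(t_0)}{\lambda^3}<0.$$

The Taylor coefficients of $\Theta$ up to order $D$ are fixed algebraic numbers. Put $\sigma=\delta^3$, and round the nonconstant ones to accuracy $\sigma^D$. The choice of $D$ gives $\sigma^{D-1}=o(\eta)$, so

$$\Theta(\sigma u)=t_0+\beta\sigma u-\gamma\sigma^2h(u)+o(\sigma^2\eta)\qquad\text{for }|u|\le1.\tag{5.2}$$

Here $\beta\to1/\lambda$ and $\gamma\to-\Theta''(0)/2>0$ are rational, and $h$ is as in Lemma 6, with $h_j=O(\sigma)$. Apply that lemma to $h$.

*Step 2: the examples.* Write $a\in\mathbb R^{1+N}$ as $a=\sigma(vu,\delta y)$, and put $A=\|a\|^2-\sigma^2\delta^2Y$. We prescribe the following squared distances, as functions of $a$:

$$\begin{aligned}&\text{positive:}&&A+r_0,\qquad A+r_0+\sigma u;\\ &\text{negative:}&&A+q_0+\sigma u+\tfrac12\beta\sigma,\qquad A+q_0+(1+\beta)\sigma u-\gamma\sigma^2\big(L_j(u,y)-\tfrac\eta2\big)\ \text{ for each }j.\end{aligned}$$

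Each has the form $\|a-p\|^2+e$ with rational $p$ and $e$. As an affine function of $a$, $\sigma^2L_j$ has coefficients of norm at most $k^{O(1)}\delta=o(1)$. So in the four cases, $e$ tends to

$$r_0,\qquad r_0-\frac1{4v^2},\qquad q_0-\frac1{4v^2},\qquad q_0-\frac{(1+1/\lambda)^2}{4v^2}.$$

These limits are positive by (5.1).

A positive rational $e=e_1/e_2$ equals $\|g\|^2$ for a rational vector $g$ of polynomial size. To see this, write $e=e_1e_2/e_2^2$, expand $e_1e_2$ in binary, and note that each power of two is a square or twice a square. Pad these vectors to a common dimension. For each prescribed function, take the two examples $(p,g)$ and $(p,-g)$.

Their squared distances from a center $(a,a')$ are $\|a-p\|^2+e+\|a'\|^2\mp2\langle a',g\rangle$. Hence that center satisfies

$$\begin{aligned}r&\ge r_0+\sigma u_++v^2\sigma^2u^2+\sigma^2\delta^2(\|y\|^2-Y),\\ t&\le t_0-\sigma(-u)_++\min\big\{\tfrac12\beta\sigma,\ \beta\sigma u-\gamma\sigma^2(\Psi(u,y)-\tfrac\eta2)\big\},\end{aligned}\tag{5.3}$$

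with equality in both when $a'=0$.

*Step 3: proof of (a).* Take $u=U(d)$, the vector $y$ from Lemma 6(a), and $a'=0$. The second term attains the minimum in (5.3), and $\theta(r)=\Theta(\sigma u)$. By (5.2),

$$t\ge\theta(r)+\gamma\sigma^2\eta/4.$$

Since $G_t(r_0,t_0)<0$, the value is at most $G_0-\Omega(\sigma^2\eta)$. Finally, $\sigma^2\eta=(10368M^2)^{-k}$, whereas $\varepsilon_k=(16384M^2)^{-k}$.

*Step 4: proof of (b).* Suppose a feasible center has $G(r,t)\le G_0$. For any $r'\le r$ close to $r_0$, monotonicity gives $G(r',t)\le G_0=G(r',\theta(r'))$, and so $t\ge\theta(r')$. We use this in three cases.

- If $u>1$, take $r'=r_0+\sigma-\sigma^2$. Then $t\ge t_0+\beta\sigma-O(\sigma^2)$, contradicting (5.3).
- If $u<-1$, take $r'=r_0-\sigma^2$. Then $t\ge t_0-O(\sigma^2)$. This also contradicts (5.3), because $\Psi\ge0$.
- If $|u|\le1$, put $E=(Y-\|y\|^2)_+$ and take $r'=r_0+\sigma u+v^2\sigma^2u^2-\sigma^2\delta^2E$. Then $t\ge\Theta(\sigma u)-O(\sigma^2\delta^2E)$.

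In the last case, (5.2) and (5.3) give

$$\Psi(u,y)\le h(u)+\tfrac\eta2+o(\eta)+O(\delta^2E)<h(u)+\delta E+\eta,$$

and Lemma 6(b) applies.

*Step 5: proof of (c).* The two bounds follow from (5.3). The center $0$ has $(r,t)=(r_0,t_0)+o(1)$. Since $G$ is monotone and $G_r>0>G_t$ at $(r_0,t_0)$, the two bounds force the same for every center that is at least as good. Those centers form a compact set, so an optimum exists. ∎

### 5.3 Proof of Theorem 1(ii)

Take $w=1$ and compute a rational $c\in[G_0-\varepsilon_k,G_0]$. By Proposition 7, a feasible center of value at most $c$ exists exactly when the formula is satisfiable. The data are strictly separable by part (c).

For membership in NP, guess a complementarity pattern as in Lemma 4. Compute its piece by linear programming, and test whether $f\le c$ somewhere on it, as in Section 4.2.

For the formula with no clauses, $\ell=k^{O(1)}$. The sublevel set at $G_0$ lies in $2^k$ disjoint closed slabs and meets each of them. It therefore has at least $2^k$ components. ∎

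### 5.4 Hinge losses and approximate solutions

The lower bound also holds when the losses are added to the criterion, as in (1.1).

**Corollary 8.** *Suppose (2.1) fails and $G(r,t)\ge-C_0(1+t)$ for a constant $C_0$. For every sufficiently large constant $C$, it is NP-hard to minimize $G(r,t)+C\xi$ over $a\in H$ and $r,t\ge0$, where*

$$\xi=\sum_{i\le m}(\|x_i-a\|^2-r)_++\sum_{i>m}(r+t-\|x_i-a\|^2)_+ .$$

*This includes $G=R^2-\bar\nu\rho^2$ with $\bar\nu>1$.*

*Proof.* Use the same data. A satisfying assignment gives a solution with $\xi=0$ and value at most $G_0-5\varepsilon_k$.

Conversely, suppose $G(r,t)+C\xi\le G_0$. We have $r(a)\le r+\xi$ and $t(a)\ge t-\xi$. Proposition 7(c) gives $t\le t_0+o(1)+\xi$, so the lower bound on $G$ implies $\xi=O(1/C)$. Also $r\ge r_0-o(1)-\xi$. As in Step 5, $(r,t)$ lies in any prescribed neighborhood of $(r_0,t_0)$ once $C$ and $k$ are large. There $G$ is Lipschitz, so $t(a)>0$ and

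$$G(r(a),t(a))\le G(r+\xi,t-\xi)\le G(r,t)+C\xi\le G_0 .$$

The formula is satisfiable by Proposition 7(b). The last claim follows from $\rho^2\le t$. ∎

Additive error is meaningful only at a fixed scale. Fix a compact box $\mathcal B\subset(0,\infty)^2$, and consider instances that have an optimal center with $(r,t)\in\mathcal B$. SETH (Impagliazzo and Paturi, 2001) implies that, for every $\alpha>0$, CNF satisfiability in $n'$ variables cannot be decided in time $2^{(1-\alpha)n'}$ times a polynomial in the formula size.

**Theorem 9.** *For admissible $G$, these instances can be solved to additive error $\varepsilon$ in time $\varepsilon^{-1/2}\,\mathrm{poly}(\text{input size},\log(1/\varepsilon))$. If (2.1) fails in the interior of $\mathcal B$ and SETH holds, then for no $\alpha\in(0,\frac12)$ can the optimal value be approximated within $\varepsilon$ in time $\varepsilon^{-1/2+\alpha}\,\mathrm{poly}(\text{input size})$.*

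*Proof.* The algorithm is in Appendix C. For the lower bound, choose $(r_0,t_0)$ inside $\mathcal B$ and $w\ge7/\alpha$. By Proposition 7, accuracy $\varepsilon_k$ decides satisfiability in $wk$ variables. But

$$\varepsilon_k^{-1/2+\alpha}=2^{(1-2\alpha)(w+7)k}\le2^{(1-\alpha)wk}.\qquad∎$$

## 6 Conclusion

The radius–margin curve of every data set satisfies the curvature bound (4.2). An admissible criterion is tractable when its level curves bend no more than this bound, and NP-complete otherwise. The tractable class includes several geometric criteria that the convex SSLM does not cover.

The hard instances use unbounded dimension and exponentially small gaps, and Theorem 9 shows that small gaps are unavoidable. For nonlinear criteria with added hinge losses, we proved only the lower bound. The exact boundary for that variant remains open.

## Appendix A. Proof of Theorem 3

For $p\le2$, the criterion is admissible. For $p>2$, the function $G(\cdot,t)$ decreases until $r=\alpha t$ and then increases, where $(1+1/\alpha)^{p/2-1}=\kappa$. Moving the center orthogonally to the examples can raise $r$ by any amount without changing $t$. We may therefore replace $G$ by $G(\max\{r,\alpha t\},t)$. This criterion is admissible; it is $C^1$ because $G_r=0$ on $r=\alpha t$.

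Put $x=Q/R>1$. Along a level curve, $\zeta:=dQ/dR=\kappa x^{1-p}$, and in all cases $\Gamma=\{\zeta x>1\}$. Differentiating $t=Q^2-R^2$ gives

$$A(x):=\frac12\frac{d^2t}{dR^2}=(2-p)\zeta^2+(p-1)\zeta x-1,\qquad B(x):=\frac12\frac{d^2t}{dQ^2}=1-\frac{2-p}{\zeta^2}-\frac{p-1}{\zeta x}.$$

Their derivatives are

$$A'(x)=(p-1)(2-p)\kappa x^{1-2p}(x^p-2\kappa),\qquad B'(x)=(p-1)(p-2)\kappa^{-2}x^{p-3}(2x^p-\kappa).$$

*Case $1<p<2$.* The minimum of $A$ is at $x^p=2\kappa$, where $\zeta=x/2$ and $A=px^2/4-1$. It is nonnegative exactly when $\kappa\ge\frac12(4/p)^{p/2}$. In that case $\chi''\le2R'^2\le K$ everywhere, so (2.1) holds. Otherwise $A<0$ and $\zeta<1/\sqrt p<1$ at the minimizer, so (3.1) fails.

*Case $p\le1$ or $p\ge2$.* If $p\le1$, then $\zeta>1$ throughout. If $p\ge2$, points of $\Gamma$ with $\zeta\le1$ have $A>(2-p)+(p-1)-1=0$. So only the condition on $B$ matters.

The minimum of $B$ over $x\ge1$ is at $x_*=\max\{1,(\kappa/2)^{1/p}\}$. There $\zeta>1$, so nearby points with $x>1$ lie in $\Gamma$. Thus (3.1) holds exactly when $B(x_*)\ge0$. We have

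$$B(x_*)=\frac{(\kappa-1)(\kappa+2-p)}{\kappa^2}\ \text{ if }\kappa\le2,\qquad B(x_*)=1-\frac{p}{4(\kappa/2)^{2/p}}\ \text{ if }\kappa\ge2 .$$

These expressions give the remaining entries of the table, and Theorem 1 completes the proof. ∎

## Appendix B. Proof of Lemma 6

*Variables.* For each nonempty $S\subseteq\{1,\dots,k\}$ with $|S|\le D$, introduce a real vector $\pi_S$ indexed by the digit strings on $S$. There are at most $k^D$ such sets. Write $\pi_i=\pi_{\{i\}}$, and put

$$c_S=\min_{i\in S}c_i,\qquad y=(c_S\pi_S)_S,\qquad Y=\sum_Sc_S^2,\qquad X_i=c_id_i\in[0,1].$$

We write $\mathbb E$ and $\Pr$ for the linear functions of $\pi_S$ that are expectations and probabilities when $\pi_S$ is a distribution.

Call $(u,y)$ *consistent* if each $\pi_S$ is a distribution with one-digit marginals $\pi_i$, and $u=\sum_i\mathbb EX_i$. Let $\mathrm{viol}(u,y)$ be the maximum of zero and the following affine functions:

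- the entries of $-y$;
- $\pm c_i(\mathbf 1^\top\pi_i-1)$;
- $\pm c_S$ times the entries of the difference between the $i$th marginal of $\pi_S$ and $\pi_i$, for $i\in S$;
- $\pm(u-\sum_i\mathbb EX_i)$.

With $h_2=1$, define

$$\hat h(y)=\sum_{j=2}^Dh_j\sum_{i_1,\dots,i_j=1}^k\mathbb E_{\pi_{\{i_1,\dots,i_j\}}}[X_{i_1}\cdots X_{i_j}].$$

Let $\mathrm{cl}(y)$ be the maximum of zero and the functions $c_k\big(1-\sum_{l\in C}\Pr(l\text{ is true})\big)$, one for each clause $C$. The probability of a literal is computed from the $\pi_i$ of its digit. Finally, set

$$\Psi=\max\{0,\ \hat h+\mathrm{cl}+\mathrm{viol}/\delta\}.$$

This is a maximum of polynomially many affine functions. Their coefficients obey the stated bound, because $c_k\le c_S\le c_i$ for $i\in S$, and a product $X_{i_1}\cdots X_{i_j}$ with index set $S$ is at most $Mc_S$.

*Part (a).* Take each $\pi_S$ to be the point mass at the restriction of $d$. Then $\mathrm{viol}=\mathrm{cl}=0$, $\|y\|^2=Y$ and $\hat h=h(U(d))\ge0$.

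*An estimate at consistent points.* Put

$$Z(u,y)=\hat h(y)+\mathrm{cl}(y)-h(u)-\delta(Y-\|y\|^2)_+ .$$

At a consistent point, let $V_i$ be the variance of $d_i$, and let $V=\sum_ic_i^2V_i$. We claim that

$$Z\ge V/4+\mathrm{cl}.\tag{B.1}$$

Put $\Delta_i=X_i-\mathbb EX_i$. Digits are integers, so for an independent copy $d_i'$, both $\Pr(d_i\ne d_i')$ and $\mathbb E|d_i-\mathbb Ed_i|$ are at most $\mathbb E(d_i-d_i')^2=2V_i$.

The quadratic part of $\hat h-h(u)$ equals $V+2\sum_{i<j}\mathbb E\Delta_i\Delta_j$. It is at least $V/2$, because

$$2\sum_{i<j}|\mathbb E\Delta_i\Delta_j|\le2\sum_i2c_iV_i\sum_{j>i}Mc_j\le V/2 .$$

For a product of $j\ge3$ factors, expand each factor as $\mathbb EX_i+\Delta_i$. The terms without any $\Delta$ sum to $u^j$. Terms with one $\Delta$ have mean zero. Each remaining term has mean at most $V$ in absolute value, by Cauchy–Schwarz. So the higher parts of $\hat h-h(u)$ contribute at most $\delta\sum_{j=3}^D(2k)^jV\le V/8$ in absolute value.

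Finally, $1-\|\pi_S\|^2$ is the probability that two independent samples from $\pi_S$ differ. It is at most $2\sum_{i\in S}V_i$. Hence $\delta(Y-\|y\|^2)\le2\delta k^DV\le V/8$, and (B.1) follows.

*Distance to consistent points.* Let $e=\mathrm{viol}(u,y)$. By (F4), each $\pi_i$ is within $O(e/c_i)$ of a distribution $\bar\pi_i$. For $|S|\ge2$, consider the system requiring nonnegativity and marginals $\bar\pi_i$. It is feasible, its matrix depends only on $M$ and $|S|$, and $\pi_S$ violates it by $O(e/c_S)$. By (F4) again, each block of $y$ needs to move by only $O(e)$. So some consistent point $(\bar u,\bar y)$ lies within $k^{O(1)}e$ of $(u,y)$.

*Part (b).* The hypothesis gives $Z(u,y)+e/\delta<\eta$. The function $Z$ is $k^{O(1)}$-Lipschitz on $[-1,1]\times\mathbb R^N$, and $1/\delta=2^k$. Applying (B.1) at $(\bar u,\bar y)$ therefore yields

$$V/4+\mathrm{cl}(\bar y)+e<\eta .$$

Let $d_i^*$ be a most likely digit under $\bar\pi_i$. Then

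$$\Pr(d_i\ne d_i^*)\le1-\|\bar\pi_i\|^2\le2V_i<8\delta c_k^2/c_i^2\le8\delta.$$

A clause falsified by $d^*$ has at most $wk$ distinct literals, so it would give $\mathrm{cl}(\bar y)\ge c_k(1-8wk\delta)>\eta$. Hence $d^*$ is satisfying. Moreover,

$$|u-U(d^*)|\le|u-\bar u|+\sum_iMc_i\Pr(d_i\ne d_i^*)\le k^{O(1)}\eta+8Mk\delta c_k\le c_k/4 .\qquad∎$$

## Appendix C. The Algorithm in Theorem 9

We use the standard approximation of a convex curve by chords (compare Rote, 1992, and Vavasis, 1992). Let $\mathcal B\subseteq[0,B]^2$ with $B$ an integer, and let $J=\lceil\varepsilon^{-1/2}\rceil$.

Restrict the curve $(\varphi(\tau),\tau)$ to $\tau\le B$, and parametrize it by $q=\tau+\varphi(\tau)$. Then $r$ is a convex function of $q$ with slopes in $[0,1]$. Sample the following points:

- the endpoints of the curve;
- a minimizer of $r-(j/J)q$ for each $0\le j\le J$, found by a convex QP;
- a point with $q\in[j/J,(j+1)/J]$ for each $0\le j\le2BJ+1$ for which one exists.

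Points of the last kind are found by bisection on $\tau$. This takes polynomially many steps, because the quadratic pieces of $\varphi$ have coefficients of polynomial size.

Let $(r_*,t_*)\in\mathcal B$ be optimal. The point $(\varphi(t_*),t_*)$ lies between consecutive samples whose $q$-values differ by at most $3/J$. Between them the slope varies by at most $1/J$. Their chord therefore contains a point $(\varphi(t_*)+x,\ t_*-x)$ with $0\le x\le3/J^2$. The value there is at most

$$G(r_*+x,t_*-x)\le G(r_*,t_*)+O(\varepsilon).$$

Since $r(\cdot)$ is convex and $t(\cdot)$ is concave, each point of a chord is matched or improved by the corresponding convex combination of centers. Minimizing $G$ over the $O(J)$ chords by (F2), and rescaling $\varepsilon$ by a constant, gives the stated bound. ∎
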